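# Exponential lower bounds for computing T-optimal designs by twofold adaptive discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2-ADAPT-MD algorithm of Mogalle, Seufert, Schwientek, Bortz and Küfer computes T-optimal designs for model discrimination. Its sub-routine DISC-MD alternates between linear programs and least-squares fits. We show that their convergence theorems cannot be strengthened to a polynomial iteration bound, even if the rival model is linear and every linear program and fit along the way has a unique solution.

For $p$ parameters and $N$ design points, where $3\mid p$, $p\mid N$ and $N\ge 2p$, we construct a single-response problem on which the first $(N/p)^{p/3}$ designs of unregularized DISC-MD are regular, have interior fits, and have T-value zero. No single-response linear problem with positive optimal value admits more than $\binom Np$ such iterations, so the exponent is optimal up to a constant factor.

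A second example has several responses, active parameter bounds and $p$ design points. Started from one point and one parameter, the complete algorithm runs through all $2^p-1$ possible supports. This holds for every least-squares regularizer up to $1/(2500p^2)$.

## 1 Introduction

### 1.1 Motivation

A T-optimal design maximizes the lack of fit of a rival model to a reference model. Evaluating a single design requires a least-squares fit, so the number of fits is a natural measure of computational cost.

Mogalle et al. [13] proposed the 2-ADAPT-MD algorithm for this task. It enlarges a finite set of design points step by step. On each set, the sub-routine DISC-MD determines the weights by linear programming over the parameters fitted so far. They prove convergence for regular designs, i.e. designs with unique fits, and report good performance on two examples.

Their theorems leave open how many iterations are needed. One might expect a polynomial bound at least for linear rival models, where every fit is a convex quadratic problem. We show that no such bound exists.

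### 1.2 Literature

The T-criterion and the vector direction method for it are due to Atkinson and Fedorov [1]. Its relation to Chebyshev approximation is developed in [3, 6]. Duarte et al. [7] apply the Blankenship & Falk algorithm [2] to the design problem. The outer loop of 2-ADAPT-MD follows Dette et al. [5]. Our lower bounds come from the inner loop, in which the two algorithms differ.

DISC-MD is a case of Kelley's cutting-plane method [9]. The classical exponential example for that method [14, Section 3.3] chooses adversarially among the solutions of the relaxed problems. Zhang and Sandholm [15] prove exponential bounds for the related double oracle algorithm. Their bounds without adversarial choices concern stochastic games in which both players have exponentially many strategies. For their tree-form zero-sum example, which does rely on such choices, Li and Huang [12] show that adding a small uniform weight removes the exponential behaviour.

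These results do not settle the present question. Here the design points are listed explicitly, every cut must be the unique solution of a linear least-squares problem, and the implementation in [13] already adds a small uniform weight. We are not aware of an earlier superpolynomial lower bound in this setting.

Several of our tools are classical. Forcing an algorithm to count by means of graded costs goes back to Klee and Minty [10]. The pattern of active constraints in Section 3.2 is that of the inequalities for superincreasing knapsacks [11]. Section 4.2 adapts an estimate of Christiano et al. [4] and Ene and Vladu [8].

### 1.3 Outline

Section 2 fixes the notation and the algorithms. Section 3 contains the two lower bounds, first for the sub-routine (Theorem 6) and then for the complete algorithm (Theorem 11). Section 4 gives complementary upper bounds. Appendix A bounds the size of the numbers in the first example.

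## 2 Preliminaries

### 2.1 The T-Criterion

Let $\mathcal X$ be a design space with $N$ points, and let $\Theta_2\subset\mathbb R^p$ be compact and convex. A design $\xi$ is a probability vector $(w_x)_{x\in\mathcal X}$. For a reference model $f_1$ and a rival model $f_2$, put
$$\varphi(x,\theta)=\|f_1(x)-f_2(x,\theta)\|^2,\qquad T(\xi,\theta)=\sum_x w_x\varphi(x,\theta),\qquad T(\xi)=\min_{\theta\in\Theta_2}T(\xi,\theta).$$
A minimizer is called a *fit*, and $\xi$ is *regular* if its fit is unique. We write $T^*=\max_\xi T(\xi)$ and call $T(\xi)/T^*$ the *efficiency* of $\xi$.

**Assumption 1.** The rival model is linear, i.e. $f_2(x,\theta)=F(x)\theta$ for matrices $F(x)$.

The model is *single-response* if each $F(x)$ has one row. To specify a problem, it suffices to write each $\varphi(x,\cdot)$ as a sum of squares of affine functions, one for each response. Since $T(\xi,\theta)$ is linear in $\xi$ and convex in $\theta$, the minimax theorem gives
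$$T^*=\min_{\theta\in\Theta_2}\max_{x\in\mathcal X}\varphi(x,\theta).\tag{1}$$

### 2.2 The Algorithms

DISC-MD receives a set $\mathcal X'\subseteq\mathcal X$ and a finite nonempty set $\dot\Theta_2\subset\Theta_2$. Each iteration first solves the linear program
$$\max\ t\quad\text{s.t.}\quad \sum_{x\in\mathcal X'}w_x\varphi(x,\theta)\ge t\ \ (\theta\in\dot\Theta_2),\qquad \sum_{x\in\mathcal X'}w_x=1,\quad w\ge0.\tag{2}$$
For the resulting design $\xi$, it then adds to $\dot\Theta_2$ a solution $\hat\theta$ of
$$\min_{\theta\in\Theta_2}\ \sum_{x\in\mathcal X'}(w_x+\lambda)\varphi(x,\theta).\tag{3}$$
The theory in [13] has $\lambda=0$, and the implementation uses the *regularizer* $\lambda=10^{-8}$. We take $\lambda=0$ unless stated otherwise.

2-ADAPT-MD repeatedly calls DISC-MD, solves (3) for the returned design, and adds a maximizer of $\varphi(\cdot,\hat\theta)$ over $\mathcal X$ to $\mathcal X'$. The set $\dot\Theta_2$ is kept between calls.

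We use the stopping rule that [13] obtains from the equivalence theorem,
$$\max_x\varphi(x,\hat\theta)-T(\xi,\hat\theta)\le\varepsilon.\tag{4}$$
The maximum is taken over $\mathcal X'$ in the inner loop and over $\mathcal X$ in the outer loop. Either loop may also have an iteration limit. All sub-problems are solved exactly.

## 3 Lower Bounds

### 3.1 The DISC-MD Sub-Routine

We make DISC-MD count through all numbers with $n$ digits in base $m\ge2$. Each digit uses three parameters, and each value of a digit uses three design points. We begin with the geometry of one digit.

**Notation 2.** Let $(d_0,e_1,d_1)$ be the standard basis of $\mathbb R^3$, and define
$$d_{b+1}=\tfrac35d_{b-1}+\tfrac45e_b,\qquad e_{b+1}=\tfrac45d_{b-1}-\tfrac35e_b\qquad(b\ge1).$$
Every triple $(d_{b-1},e_b,d_b)$ is orthonormal. For $\kappa>0$ and $1\le b\le m$, put
$$g_b=d_{b-1}-\kappa e_b,\qquad h_b^\pm=e_b+\kappa d_{b-1}\pm\kappa d_b,\qquad \omega_b=\Big(1+\frac{b}{3m}25^{-m}\Big)^2 .$$
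Then $1<\omega_1<\dots<\omega_m\le1+25^{-m}$ and
$$g_b\cdot d_{b-1}=e_b\cdot h_b^\pm=1,\qquad g_b\cdot d_b=g_b\cdot h_b^\pm=0,\qquad d_b\cdot h_b^\pm=\pm\kappa.\tag{5}$$

**Lemma 3 (Geometry of a Digit).** *For all sufficiently small $\kappa>0$, the following statements hold.*

1. *If $1\le l<b$ and $a\in\{d_{l-1},e_l\}$, then $a\cdot d_b$ and $a\cdot e_b$ are rational with reduced denominator $5^{b-l}$. In particular, they are nonzero.*
2. *We have $g_b\cdot d_j\neq0$ for $0\le j\le b-2$, and $g_b\cdot h_j^\pm\ne0$ for $j\ne b$.*
3. *If $l\ne b$ and $a\in\{g_l,e_l\}$, then*
$$\omega_b\Big[(a\cdot d_{b-1})^2+\tfrac12(a\cdot h_b^+)^2+\tfrac12(a\cdot h_b^-)^2\Big]<\omega_l .$$

*Proof.* Statement 1 is immediate for $b=l+1$. In the step from $b$ to $b+1$, the number $a\cdot e_b$ has denominator $5^{b-l}$, whereas the denominator of $a\cdot d_{b-1}$ divides $5^{b-l-1}$. Both recursions therefore produce the denominator $5^{b-l+1}$.

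The products in statement 2 are polynomials in $\kappa$. By statement 1, their constant terms are nonzero except in the cases
$$g_b\cdot d_{b-2}=-\tfrac45\kappa,\qquad g_b\cdot h_{b-1}^\pm=(\tfrac35\pm1)\kappa-\tfrac45\kappa^2 .$$
These are also nonzero for small $\kappa>0$.

By continuity, it suffices to prove statement 3 at $\kappa=0$, where it reads $\omega_b[1-(a\cdot d_b)^2]<\omega_l$. This is clear for $l>b$. For $l<b$, statement 1 bounds the left side by $(1+25^{-m})(1-25^{-m})<1$. ∎

Fix such a $\kappa$. Let $S\ge2$ be the least integer with $S|g_b\cdot d_j|\ge2$ for all $0\le j\le b-2$ and $b\le m$. Put $r_m=0$ and $r_b=\pm S^{m-1-b}$ for $0\le b<m$. By Lemma 3, the signs can be chosen so that
$$\Delta:=\min_{0\le b<m}r_b\,(d_{m+1}\cdot d_b)>0.$$
The choice of $S$ gives
$$|r_j\,g_b\cdot d_j|\ge2|r_{b-1}|\qquad(0\le j\le b-2).\tag{6}$$

**Example 4 (A Single-Response Counter).** Let $\gamma,\eta,\delta>0$ be constants, to be chosen below. The design space is
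$$\mathcal X=\{1,\dots,n\}\times\{1,\dots,m\}\times\{0,+,-\}.$$
A point $x=(k,b,\cdot)$ has the *cost* $C_x=\gamma^k\omega_b$. For $z=(z_0,z_1,\dots,z_n)\in\mathbb R\times(\mathbb R^3)^n$, define the linear forms
$$\ell_{k,b,0}(z)=g_b\cdot z_k,\qquad \ell_{k,b,\pm}(z)=e_b\cdot z_k\pm\eta\,(d_b\cdot z_k-r_bz_0),$$
$$c(z)=z_0-\delta\sum_{k=1}^n d_{m+1}\cdot z_k .$$
For $\theta\in\mathbb R^{3n}$, let $z(\theta)$ be the vector with $(z_1,\dots,z_n)=\theta$ and $c(z)=1$. The models are given by
$$f_1(x)-f_2(x,\theta)=C_x^{-1/2}\,\ell_x(z(\theta)),$$
which is affine in $\theta$. Any $z$ with $c(z)\ne0$ represents the parameter $\theta(z)=(z_1,\dots,z_n)/c(z)$.

For $u\in\{0,\dots,m\}^n$, put
$$z^u=(1,r_{u_1}d_{u_1},\dots,r_{u_n}d_{u_n}).$$
The initial discretization is represented by the set $Z_0$ of the following $n(2m+1)$ vectors:

- For each $k$, the vector $z^{o(k)}$. Here $o(k)$ has entry $0$ in position $k$ and $m$ elsewhere.
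- For each $k$, each $b$ and each sign, the vector $z^{k,b,\pm}$ with $z_k=h_b^\pm$, $z_0=\delta(1+d_{m+1}\cdot h_b^\pm)$, and all other blocks zero. It satisfies $c(z^{k,b,\pm})=\delta$.

Finally, $\Theta_2$ is a cube whose interior contains the initial parameters and all $\theta(z^u)$.

Suppose that $\dot\Theta_2$ is represented by a set $Z$. For $t>0$, the substitution $y_x=w_x/(tC_x)$ turns (2) on $\mathcal X$ into the covering problem
$$\min\ \sum_xC_xy_x\quad\text{s.t.}\quad\sum_xy_x\ell_x(z)^2\ge c(z)^2\ \ (z\in Z),\qquad y\ge0,\tag{7}$$
whose objective equals $1/t$. The substitution is a bijection and preserves supports.

Order $\{1,\dots,m\}^n$ lexicographically. For $v$ in this set, put
$$Z_v=Z_0\cup\{z^u: u\in\{1,\dots,m\}^n,\ u<v\},\qquad \mathcal X_v=\{(k,v_k,\cdot):1\le k\le n\}.$$

**Lemma 5 (Solutions of the Covering Problems).** *Choose $\gamma$, then $\eta$, and then $\delta$ sufficiently small. Then, for every $v$, problem (7) with $Z=Z_v$ has a unique solution, and its support is $\mathcal X_v$.*

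*Proof.* There are finitely many $v$, so we may treat each one separately. We exhibit a basis and check that it is strictly dual and primal feasible.

*The basis.* For each $k$, let
$$u(k)=\begin{cases}(v_1,\dots,v_{k-1},v_k-1,m,\dots,m)&\text{if }v_k\ge2,\\ o(k)&\text{if }v_k=1.\end{cases}$$
Consider the matrix $M=(\ell_x(z)^2)$ whose rows are the $n$ vectors $z^{u(k)}$ followed by the $2n$ vectors $z^{k,v_k,\pm}$. All of these belong to $Z_v$. Its columns are the $n$ points $(k,v_k,0)$ followed by the $2n$ points $(k,v_k,\pm)$.

Block $k$ of $z^{u(k)}$ is $r_{v_k-1}d_{v_k-1}$. For $j\ne k$, block $k$ of $z^{u(j)}$ is $r_{v_k}d_{v_k}$ if $j>k$ and $v_j\ge2$, and zero otherwise. Hence (5) gives
$$M=\begin{pmatrix}D&E\\0&P\end{pmatrix},\qquad D=\operatorname{diag}(r_{v_k-1}^2).$$
The two columns $(k,v_k,\pm)$ of $E$ coincide, and their entries are $0$ or $\eta^2r_{v_k}^2$. At $\delta=0$, the matrix $P$ is block diagonal with the invertible blocks
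$$\begin{pmatrix}(1+\eta\kappa)^2&(1-\eta\kappa)^2\\(1-\eta\kappa)^2&(1+\eta\kappa)^2\end{pmatrix}.\tag{8}$$
Thus $M$ is invertible for fixed $\eta>0$ and small $\delta$.

*Dual feasibility.* Let $\mu$ solve $M^\top\mu=(C_x)_{x\in\mathcal X_v}$. The multiplier of $z^{u(k)}$ is
$$\mu_k=\gamma^k\omega_{v_k}/r_{v_k-1}^2\in(0,2\gamma^k].$$
Set $\delta=0$ for the moment. By (8), the two multipliers of $z^{k,v_k,\pm}$ are equal, and they tend to $\gamma^k\omega_{v_k}/2$ as $\eta\to0$.

Let $x=(k,l,\cdot)$ with $l\ne b:=v_k$. Put $a=g_l$ if the last entry of $x$ is $0$, and $a=e_l$ otherwise. As $\eta\to0$, the sum $\sum_z\mu_z\ell_x(z)^2$ over the rows of $M$ tends to
$$\gamma^k\omega_b\Big[(a\cdot d_{b-1})^2+\tfrac12(a\cdot h_b^+)^2+\tfrac12(a\cdot h_b^-)^2\Big]+r_b^2(a\cdot d_b)^2\sum_{j>k,\ v_j\ge2}\mu_j .$$
The last term is $O(\gamma^{k+1})$. By Lemma 3, the limit is therefore smaller than $C_x=\gamma^k\omega_l$ for small $\gamma$.

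Fix such a $\gamma$, and then fix $\eta>0$ so small that
$$\mu>0,\qquad \sum_z\mu_z\ell_x(z)^2<C_x\quad(x\notin\mathcal X_v).\tag{9}$$
By continuity, (9) persists for small $\delta>0$.

*Primal feasibility.* Let $y$ vanish outside $\mathcal X_v$ and satisfy the $3n$ selected constraints with equality. Its last $2n$ basic entries form the vector $\delta^2P^{-1}\mathbf 1$. By (8), they are positive and $O(\delta^2)$ for small $\delta$. The other basic entries satisfy
$$y_{k,v_k,0}\,r_{v_k-1}^2=c(z^{u(k)})^2-O(\delta^2)\longrightarrow1\qquad(\delta\to0).\tag{10}$$
Every remaining vector of $Z_v$ belongs to one of three cases.

1. It is $z^{k,j,\pm}$ with $j\ne v_k$. By Lemma 3 and (10), the contribution of $(k,v_k,0)$ to its constraint has a positive limit. The right side is $\delta^2$.
2. It is $z^u$ with $u_k\le v_k-2$ for some $k$. This includes $u=o(k)$ when $v_k\ge2$. By (6) and (10), the contribution of $(k,v_k,0)$ has a limit of at least $4$. The right side tends to $1$.
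3. It is $z^u$, where $u$ first differs from $v$ in position $k$, $u_k=v_k-1\ge1$, and $u\ne u(k)$. Then a later digit of $u$ is smaller than $m$, so $c(z^u)\le c(z^{u(k)})-\Delta\delta$. Both values of $c$ tend to $1$. Hence $c(z^u)^2\le c(z^{u(k)})^2-\Delta\delta$ for small $\delta$, while the contribution of $(k,v_k,0)$ is given by (10).

In each case, the constraint holds strictly for small $\delta$.

So $y$ and $\mu$ are feasible and complementary, and hence optimal. By (9), every optimal solution vanishes outside $\mathcal X_v$ and satisfies the selected constraints with equality. Since $M$ is invertible, it equals $y$. ∎

**Theorem 6 (Lower Bound for DISC-MD).** *Let $n\ge1$, $m\ge2$, $p=3n$ and $N=mp$. There is a single-response linear problem with $p$ parameters, $N$ design points and $T^*>0$, together with an initial discretization of at most $N$ parameters, with the following property. In each of the first $(N/p)^{p/3}$ iterations of DISC-MD on $\mathcal X$ with $\lambda=0$,*

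1. *the linear program has a unique solution $\xi$,*
2. *$\xi$ is regular and its fit is interior to $\Theta_2$, and*
3. *$T(\xi)=0$.*

*All data can be chosen rational, with bit length polynomial in $N$.*

*Proof.* Take Example 4. Suppose inductively that the current discretization is represented by $Z_v$, as it is initially for $v=(1,\dots,1)$. By Lemma 5, (2) has a unique solution $\xi$, with support $\mathcal X_v$.

The three forms $\ell_{k,b,\cdot}$ vanish together exactly if $z_k=r_bz_0d_b$. Thus $\theta(z^v)$ is the only parameter with $T(\xi,\theta)=0$. This proves the three statements for this iteration. The algorithm then adds $\theta(z^v)$, so the induction continues through all $m^n$ values of $v$.

The first and the last of these fits differ. Hence no parameter makes all residuals vanish, and $T^*>0$ by (1). The bit length is treated in Appendix A. ∎

The slow progress does not depend on exact interpolation.

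**Corollary 7 (Stability).** *Fix a problem and initial discretization from Theorem 6, and let $\alpha>0$. For all continuous models that are uniformly close enough to the given ones, and all sufficiently small $\lambda\ge0$, the first $(N/p)^{p/3}$ designs of DISC-MD have efficiency below $\alpha$.*

*Proof.* If continuous functions converge uniformly on a compact set and the limit has a unique optimizer, then their optimizers converge to it. Apply this alternately to the maximin form of (2) and to (3). The T-values of the designs tend to zero, while the optimal value tends to $T^*>0$. ∎

### 3.2 The 2-ADAPT-MD Algorithm

Example 4 is badly conditioned, and it starts with many design points and parameters. In the next example, the least-squares problems have condition number $O(p^2)$, and both discretizations start from a single element. In exchange, we use several responses and active parameter bounds. The notation is independent of Section 3.1.

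**Example 8 (A Counter over All Supports).** Let $p\ge2$ and
$$a=\frac1{10p},\qquad\eta=\frac1{2500p^2},\qquad\alpha_k=1-\frac k{2p}.$$
Take $\mathcal X=\{1,\dots,p\}$ and $\Theta_2=[a,1]^p$. With $\bar\theta=\frac1p\sum_i\theta_i$, define $\varphi(k,\theta)=H_k(\theta)+q(\theta)$, where
$$H_k(\theta)=\alpha_k(\theta_k^2-a^2),\qquad q(\theta)=a^2+\eta\sum_{i=1}^p\big[(\theta_i-1)^2+(\theta_i-\bar\theta)^2\big].$$
Each $\varphi(k,\cdot)$ is a sum of $2p+2$ squares of affine functions. Its Hessian lies between $2\eta I$ and $(2+4\eta)I$, so every design is regular. The initial parameter $\theta^{(0)}\in\Theta_2$ is defined by
$$H_k(\theta^{(0)})=50p\eta\,(1-25^{-k})\qquad(1\le k\le p).$$

Since $a^2=25\eta$, we have on $\Theta_2$
$$0\le q\le15p\eta,\qquad\partial_kq=2\eta(2\theta_k-1-\bar\theta),\qquad|\partial_kq|\le4\eta.\tag{11}$$
In particular, the numbers $\beta_k=\varphi(k,\theta^{(0)})$ satisfy
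$$48p\eta\le\beta_1<\dots<\beta_p\le65p\eta.\tag{12}$$

Fix $0\le\lambda\le\eta$. We say that the algorithm is in *phase* $j$ if $\mathcal X'=\{1,\dots,j\}$. In this phase, put
$$\pi_k=\Big(2+\frac{\lambda\alpha_k}{\eta(1+j\lambda)}\Big)^{-1}\quad(k\le j),\qquad\pi_k=\tfrac12\quad(k>j),$$
so that $\frac13\le\pi_k\le\frac12$. For a set $A\subseteq\mathcal X$ with $\max A=j$, define
$$\Pi_A=\sum_{k\notin A}\pi_k,\qquad\sigma_A=\frac{p+a|A|}{p-\Pi_A},\qquad \theta_k^A=\begin{cases}a&k\in A,\\ \pi_k\sigma_A&k\notin A.\end{cases}$$
Then $1\le\sigma_A\le2$ and $\sigma_A=1+\bar\theta^A$, and $\theta^A_k\in[\frac13,1]$ for $k\notin A$. Writing $H_k^A=H_k(\theta^A)$ and $q^A=q(\theta^A)$, we obtain
$$H_k^A=0\quad(k\in A),\qquad\tfrac1{20}\le H_k^A\le1\quad(k\notin A).\tag{13}$$

**Lemma 9 (The Fits).** *In phase $j$, the following statements hold.*

1. *Let a design have support $A$ with $\max A=j$, and let $\alpha_kw_k\ge30p\eta$ for $k\in A$. Then $\theta^A$ is the unique solution of (3).*
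2. *If $j\in B\subseteq B'\subseteq\{1,\dots,j\}$, $k\notin B'$ and $t\ge48p\eta$, then*
$$\frac{t-q^B}{H_k^B}\le\frac{t-q^{B'}}{H_k^{B'}}.$$

*Proof.* The objective of (3) is the strictly convex function
$$\sum_{k\le j}(w_k+\lambda)H_k+(1+j\lambda)q .$$
By (11) and the definition of $\pi_k$, its partial derivatives at $\theta^A$ vanish for $k\notin A$. For $k\in A$, half the partial derivative is at least
$$30p\eta a-2\eta(1+j\lambda)=\eta(1-2j\lambda)>0.$$
These are the optimality conditions on $\Theta_2$, which proves statement 1.

For statement 2, we may assume $B'=B\cup\{i\}$ with $i\notin B$. The definition of $\sigma$ gives
$$(p-\Pi_B)(\sigma_B-\sigma_{B'})=\pi_i\sigma_{B'}-a\in[\tfrac14,1].$$
Since $p/2\le p-\Pi_B\le p$, it follows that $\frac1{4p}\le\sigma_B-\sigma_{B'}\le\frac2p$. In particular, $\theta^B\ge\theta^{B'}$ componentwise, and
$$\|\theta^B-\theta^{B'}\|_1=p(\sigma_B-\sigma_{B'})\le2.$$
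Now (11) yields $|q^B-q^{B'}|\le8\eta$ and $t-q^{B'}\ge33p\eta$. Therefore,
$$\frac{t-q^B}{t-q^{B'}}\le1+\frac8{33p}<1+\frac1{4p}\le\Big(\frac{\sigma_B}{\sigma_{B'}}\Big)^2\le\frac{H_k^B}{H_k^{B'}}.\qquad∎$$

Order the sets with largest element $j$ by the value of $\sum_{k\in A}2^{-k}$, and denote this order by $\prec$.

**Lemma 10 (The Linear Programs).** *Let $\max A=j$. Suppose that, in phase $j$, the set $\dot\Theta_2$ consists of $\theta^{(0)}$, all $\theta^B$ with $\max B=j$ and $B\prec A$, and any collection of $\theta^B$ with $\max B<j$. Then (2) has a unique solution. Its support is $A$, and $\alpha_kw_k\ge30p\eta$ for $k\in A$.*

*Proof.* Let $A'=A\setminus\{j\}$ and $c_k=\beta_j-\beta_k$. For $k\in A'$, put
$$B_k=(A\cap\{1,\dots,k-1\})\cup\{k+1,\dots,j\}\prec A .$$
For $t\in[\beta_1,\beta_j]$, define weights on $A$ by
$$w_k=\frac{t-q^{B_k}}{H_k^{B_k}}\quad(k\in A'),\qquad w_j=1-\sum_{k\in A'}w_k .$$
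By (11)–(13), we have $\alpha_kw_k\ge33p\eta$ and $w_k\le1300p\eta=0.52/p$ for $k\in A'$. Hence $w_j\ge0.48$, and the claimed bound also holds for $k=j$. The intermediate value theorem gives a $t\in[\beta_1,\beta_j]$ with
$$t=\beta_j-\sum_{k\in A'}c_kw_k .$$
For this $t$, the constraints of $\theta^{(0)}$ and of all $\theta^{B_k}$ hold with equality.

*Feasibility.* If $\max B<j$, then $j\notin B$. The left side of the constraint of $\theta^B$ is then at least $w_jH_j^B\ge0.024>t$.

If $\max B=j$ and $B\prec A$, let $k$ be the least element in which the two sets differ. Then $k\in A'$ and $B\subseteq B_k$. Lemma 9 gives $w_kH_k^B\ge t-q^B$, so this constraint holds as well.

*Optimality and uniqueness.* Put $\mu_k=c_k/H_k^{B_k}\in(0,20c_k]$ for $k\in A'$, and let $(w',t')$ be feasible. Add the constraint of $\theta^{(0)}$ and $\mu_k$ times the constraint of $\theta^{B_k}$, for all $k\in A'$. This gives
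$$t'+\sum_{k\in A'}\mu_k(t'-q^{B_k})\le\beta_j-\sum_{i<j,\ i\notin A}\Big(c_i-\sum_{k\in A',\ k>i}\mu_kH_i^{B_k}\Big)w_i' .\tag{14}$$
Since $c_{k+1}\le c_k/25$ for $k<j$, each inner sum is at most $\frac{20}{24}c_i$. All brackets are therefore positive.

The pair $(w,t)$ satisfies (14) with equality, so $t'\le t$. If $t'=t$, then $w'$ vanishes outside $A$ and all constraints of the $\theta^{B_k}$ are active. This forces $w'=w$. ∎

**Theorem 11 (Lower Bound for 2-ADAPT-MD).** *Let $p\ge2$ and $0\le\lambda\le1/(2500p^2)$. Apply 2-ADAPT-MD with the stopping rule (4) to Example 8, starting from $\mathcal X'=\{1\}$ and $\dot\Theta_2=\{\theta^{(0)}\}$. Number the designs consecutively over all calls of DISC-MD. For any nonnegative tolerances and any iteration limits, the following statements hold.*

1. *Every linear program and every least-squares problem has a unique solution.*
2. *The $s$-th design has efficiency at most $(27+2\log_2s)/p$.*
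3. *For $s<2^{p-1}$, the left side of (4) on $\mathcal X$ is at least $1/20$.*

*If the tolerances are below $1/20$ and there are no iteration limits, the algorithm solves exactly $2^p-1$ linear programs. Every nonempty subset of $\mathcal X$ then occurs exactly once as a support.*

*Proof.* Suppose that phase $j$ begins with a discretization consisting of $\theta^{(0)}$ and some $\theta^B$ with $\max B<j$. By Lemmas 9 and 10, the successive supports are the sets $A$ with $\max A=j$, in the order $\prec$, and the added parameters are the $\theta^A$.

For a design with support $A$, the left side of (4) is $\max_kH_k^A$. By (13), its value on $\mathcal X'$ is zero if $A=\{1,\dots,j\}$ and at least $1/20$ otherwise. So a call ends at the latest when $A=\{1,\dots,j\}$.

An outer step reproduces the parameter $\theta^A$. The coordinates $\theta_k^A$ with $k>j$ are equal, and $\alpha_k$ is strictly decreasing. Hence the selected design point either belongs to $\mathcal X'$ already or is $j+1$. In the first case, phase $j$ continues where it stopped. In the second case, phase $j+1$ begins. If $A=\{1,\dots,j\}$ and $j<p$, the second case occurs. Induction proves statement 1 and the final assertion.

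Now let $A$ be the support of the $s$-th design $\xi$. All proper subsets of $A$ that contain $\max A$ have occurred earlier, so $s\ge2^{|A|-1}$. Together with (13), this proves statement 3.

Evaluating $T(\xi,\cdot)$ at the parameter that equals $a$ on $A$ and $1$ elsewhere gives
$$T(\xi)\le a^2+2\eta|A|\le(27+2\log_2s)\,\eta .$$
By Lemma 9 with $\lambda=0$, the uniform design has the fit $(a,\dots,a)$. Thus $T^*\ge a^2+p\eta(1-a)^2\ge p\eta$, which proves statement 2. ∎

**Remark 12 (Default Settings).** The defaults in [13] are $\lambda=10^{-8}$, tolerances $10^{-5}$, and at most $100$ outer iterations with $20$ inner iterations each. Theorem 11 covers this regularizer for $p\le200$. For $12\le p\le200$, we have $2^{p-1}>2000$. In exact arithmetic, the algorithm then reaches its outer iteration limit without satisfying (4).

## 4 Upper Bounds

### 4.1 The DISC-MD Sub-Routine

We now show that the exponent in Theorem 6 has the right order. Consider DISC-MD on $\mathcal X$ with $\lambda=0$, for a single-response linear problem whose rows $F(x)$ span $\mathbb R^p$. Let $(\xi_s,t_s)$ be any solution of the $s$-th linear program, and let $\theta^{(s)}$ be the fit that is added. Then
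$$T(\xi_s,\theta^{(j)})\ge t_s\ge T^*\qquad(j<s).\tag{15}$$

**Proposition 13 (Designs of Value Zero).** *In this setting, let $T^*>0$. At most $\binom Np\le(eN/p)^p$ iterations produce a regular design of value zero whose fit is interior to $\Theta_2$.*

*Proof.* For such a design, the rows $F(x)$ on its support span $\mathbb R^p$, since otherwise the fit would not be unique. The fit is therefore determined by interpolation at some $p$ design points. By (15), it differs from all earlier fits. ∎

The next bound also counts designs of positive value, and it does not require regularity.

**Theorem 14 (Upper Bound for DISC-MD).** *In the same setting, let $R=\max_{\mathcal X\times\Theta_2}\varphi$, $0<\varepsilon\le R$ and $L=3+\log_4(NR/\varepsilon)$. At most $(15N^{3/2}L)^p$ iterations have an interior fit and satisfy $t_s-T(\xi_s)\ge\varepsilon$.*

*Proof.* Let $\theta^*$ attain the minimum in (1). Consider such an iteration, with weights $w$ and gap $D=t_s-T(\xi_s)$. Since the fit is interior,
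$$T(\xi_s,\theta)=T(\xi_s)+\sum_xw_x\big(F(x)(\theta-\theta^{(s)})\big)^2 .$$
The last sum is at least $D$ at every earlier fit, by (15). It is at most $D$ at $\theta^*$.

Let $u_x$ be the least number of the form $4^i/(4NR)$, with an integer $i\ge0$, such that $u_x\ge w_x/D$. There are at most $L$ possible values, and $u_x\le4w_x/D+1/(4NR)$. Put $\|\theta\|_u^2=\sum_xu_x(F(x)\theta)^2$. Since $|F(x)(\theta^*-\theta^{(s)})|\le2\sqrt R$, we get
$$\|\theta^{(s)}-\theta^*\|_u^2\le5,\qquad\|\theta^{(s)}-\theta^{(j)}\|_u^2\ge1\quad(j<s).\tag{16}$$

Choose a set $I$ of $p$ points that maximizes the absolute determinant of the rows $\sqrt{u_x}F(x)$, $x\in I$. By Cramer's rule, every other such row is a combination of these with coefficients in $[-1,1]$. The norm given by $\|\theta\|_I^2=\sum_{x\in I}u_x(F(x)\theta)^2$ therefore satisfies
$$\|\theta\|_I^2\le\|\theta\|_u^2\le Np\,\|\theta\|_I^2 .$$

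Classify the iterations by $I$ and $(u_x)_{x\in I}$. There are at most $\binom NpL^p$ classes. By (16), in the norm of a class, its fits lie in a ball of radius $\sqrt5$ and have mutual distances of at least $(Np)^{-1/2}$. Comparing volumes, a class has at most $(1+2\sqrt{5Np})^p$ members. Multiplying the two bounds proves the theorem. ∎

For the problems of Theorem 6 and $\varepsilon=T^*/2$, the number $L$ is polynomial in $N$ by Appendix A. Theorem 14 then gives $N^{O(p)}$, while Theorem 6 gives at least $N^{p/6}$ whenever $N\ge p^2$. So the bound is polynomial for fixed $p$, and its degree must grow linearly with $p$.

### 4.2 Comparison with a Vector Direction Method

The lower bounds are caused by the way DISC-MD chooses its weights. To show this, we record a consequence of the energy estimate used in [4] and [8, Lemma 4.3]. Faster methods of the same type for unconstrained Chebyshev regression are given in [8].

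Start with $u_x=1$ for all $x$. In each step, compute a fit $\hat\theta$ for the design $u/\|u\|_1$, choose a maximizer $x$ of $\varphi(\cdot,\hat\theta)$, and multiply $u_x$ by $1+\tau$, where $\tau>0$ is fixed.

**Proposition 15 (Linearly Many Fits Suffice).** *For every linear rival model, with any number of responses, the design $\xi$ obtained after $s$ steps satisfies*
$$T(\xi)\ge\frac{1-(1+\tau)^{-s/N}}{1+\tau}\,T^* .$$
*In particular, $4N$ steps with $\tau=\frac12$ give $T(\xi)\ge T^*/2$.*

*Proof.* Let $E(u)=\min_{\theta\in\Theta_2}\sum_yu_y\varphi(y,\theta)$. Denote the residuals at the chosen point $x$ for $\theta$ and $\hat\theta$ by $\rho$ and $\hat\rho$. Optimality of $\hat\theta$ on the convex set $\Theta_2$ gives
$$\sum_yu_y\varphi(y,\theta)\ge E(u)+u_x\|\rho-\hat\rho\|^2 .$$
Moreover, $\|\rho-\hat\rho\|^2+\tau\|\rho\|^2\ge\frac\tau{1+\tau}\|\hat\rho\|^2$, and $\|\hat\rho\|^2\ge T^*$ by (1).

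So each step increases $E$ by at least $T^*/(1+\tau)$ times the increase of $\|u\|_1$. Hence $E(u)\ge T^*(\|u\|_1-N)/(1+\tau)$. After $s$ steps, the inequality of arithmetic and geometric means gives $\|u\|_1\ge N(1+\tau)^{s/N}$. Dividing by $\|u\|_1$ proves the claim. ∎

## 5 Conclusion

Regularity and linearity do not give DISC-MD or 2-ADAPT-MD a polynomial iteration bound. With a single response and interior fits, DISC-MD can produce $(N/p)^{p/3}$ designs of value zero, although $4N$ fits suffice for efficiency $1/2$. With several responses and active bounds, the complete algorithm can enumerate all supports, even with a regularizer of order $p^{-2}$.

These are worst-case results in exact arithmetic, and both use finely tuned initial parameters. They are consistent with the good performance reported in [13] for two and four parameters.

Two questions remain open. First, the exact exponent of $N$ in the largest number of designs of value zero is only known to lie between $p/3$ and $p$. Secondly, we do not know whether an exponential lower bound holds with interior fits and an inverse-polynomial regularizer at the same time.

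## Appendix A: Bit Length of Example 4

We use Cauchy's root bound: a nonzero integer polynomial whose coefficients have absolute value at most $H$ has no root in $(0,1/(1+H))$.

The constants $\kappa,\gamma,\eta,\delta$ are chosen in four successive stages. At each stage, the requirements say that certain rational functions of the new constant are positive or nonzero:

- For $\kappa$, they are the conditions of Lemma 3.
- For $\gamma$, they are the limiting dual inequalities in Lemma 5.
- For $\eta$, they are $\det M\ne0$ and (9) at $\delta=0$.
- For $\delta$, they are $\det M\ne0$, (9), positivity of the basic entries of $y$ and of all $c(z^u)$, and strictness of the remaining constraints.

The proofs show that each requirement holds for all sufficiently small positive values of the constant.

By Cramer's rule, each of these functions is a quotient of integer polynomials whose coefficients have bit length polynomial in $N$ and in the bit length of the earlier choices. This bound is uniform in $u$ and $v$. By the root bound, none of the functions has a zero or a pole in an interval $(0,2^{-B})$, where $B$ satisfies a bound of the same kind. All requirements thus hold on this interval, and we choose the largest power of $1/4$ in it.

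The numbers $d_b$, $e_b$, $\omega_b$, $S$ and $r_b$ have polynomial bit length by their definitions. As there are only four stages, so do all model coefficients and initial parameters, and $\Theta_2$ can be chosen likewise. The factors $C_x^{-1/2}$ are rational because $\gamma$ and $\omega_b$ are squares of rationals.

Finally, $T^*$ is at least the unconstrained least-squares value of the uniform design, which is a positive rational of polynomial bit length. Hence $\log(R/T^*)$ is polynomial in $N$.
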